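\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{remarks}{Remarks}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\trdeg}{trdeg}

\begin{document}

\title[A Cram\'er--Wold theorem for semiparametric models]{A Cram\'er--Wold theorem for semiparametric models and their mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the probability distributions on $\RR^d$ whose moment generating series can be built from $p$ real parameters and $n$ arbitrary functions of one variable, nested in any way. We prove that, subject to moment determinacy, any two of them can be told apart by their projections onto $2p+2n^2+n+1$ fixed lines. Almost every choice of this many lines works. In every dimension $d\ge2$, no smaller set does.

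This yields a Cram\'er--Wold theorem for mixtures that needs no identifiability hypothesis. In particular, finitely many lines determine a mixture of $m$ independent component models, each with its own unknown matrix and its own unknown source distributions. For such mixtures in the plane, every sufficiently large finite set of lines will do.
\end{abstract}

\keywords{Projection, mixture, semiparametric model, independent component analysis, superposition, differential operator}

\makeatletter
\@namedef{subjclassname@2020}{\textup{2020} Mathematics Subject Classification}
\makeatother
\subjclass[2020]{Primary 60E10; Secondary 62H30, 12H05}

\maketitle

\section{Introduction}

By the theorem of Cram\'er and Wold \cite{CW36}, a probability measure on $\RR^d$ is known once all of its one-dimensional projections are known. In practice only finitely many projections can be examined. One therefore wants to know for which statistical models finitely many are enough, and how many are needed.

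Fraiman, Moreno and Ransford \cite{FMR24} showed that $(2m-1)(d^2+d-2)/2+1$ lines suffice for mixtures of $m$ Gaussian or $t$-distributions. They deduced this from a general principle for passing from a family to its mixtures, which applies when the projections of the family are linearly independent. That condition typically fails once the model contains an unknown function. For example, a vector with independent components can have any law whatever as its projection onto a given line, and mixtures of such vectors are not even identifiable. Counting parameters is of no help either, since there are infinitely many.

In this article we show that finitely many lines suffice for a very large class of such models. Apart from a moment condition, all that matters is that the unknown functions are functions of \emph{one} variable. They may be added, multiplied and substituted into one another at will. Since each projection is itself a function of one variable, one might expect the number of lines to be proportional to the number of unknown functions. It turns out to be quadratic, and we find its exact value.

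The article is organized as follows.

Section~\ref{S:main} recalls earlier work and defines the measures of type $(p,n)$, namely those that can be described using $p$ parameters and $n$ functions of one variable. Our main result, Theorem~\ref{T:main}, says that the least number of lines that distinguishes between the moment-determinate measures of this type is
\[
2p+2n^2+n+1.
\]
The same method gives a goodness-of-fit version, Theorem~\ref{T:fit}, in which one of the two measures need not belong to the model.

The proof of the upper bound uses derivations of the field $\RR$ to replace the model by a linear space of power series. In Section~\ref{S:lowest} we solve the resulting linear problem, by counting the differential operators that annihilate this space. Section~\ref{S:sharp} contains the construction that gives the matching lower bound.

In Section~\ref{S:mixtures} we turn to mixtures. Theorem~\ref{T:mixture} is a Cram\'er--Wold theorem for mixtures with no assumption of linear independence, and Theorem~\ref{T:ica} is its application to independent component models. For these models we also prove, by a different argument, that the lines need not be generic (Theorem~\ref{T:any}).

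Section~\ref{S:conclusion} discusses the scope of the results and two open questions.

\section{A Cram\'er--Wold theorem for superpositions}\label{S:main}

\subsection{Introduction}

For a Borel probability measure $P$ on $\RR^d$ and a vector $x$, let $P_{\langle x\rangle}$ denote the image of $P$ under orthogonal projection onto the span of $x$. As in \cite{FMR24}, a set of lines is called a \emph{Cram\'er--Wold system} for a family $\cP$ if no two members of $\cP$ have the same projection onto each of these lines. The following results on finite systems are the closest to ours.

\begin{itemize}
\item Measures with a bounded number of atoms have finite Cram\'er--Wold systems (R\'enyi \cite{Re52}, Heppes \cite{He56}). For point sets, much smaller systems are obtained by choosing the directions generically (Matou\v{s}ek, P\v{r}\'{\i}v\v{e}tiv\'y and \v{S}kovro\v{n} \cite{MPS08}, Lester and S{\o}rensen \cite{LS26}).

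\item For a model that depends analytically on $p$ real parameters, $2p+1$ generic experiments distinguish everything that can be distinguished (Sontag \cite{So02}; see also the finite witness theorem in \cite{AGARD23}).

\item Elliptical distributions, which involve one unknown function, have a Cram\'er--Wold system of $(d^2+d)/2$ lines \cite{FMR23}. Gaussian mixtures and $t$-mixtures are treated in \cite{FMR24}.

\item For a known linear image of a vector with independent coordinates, Chen and Cao \cite{CC07} gave rank conditions under which finitely many projections identify the laws of the coordinates.

\item For mixtures of $m$ product measures in the plane, with known coordinate axes, Vandermeulen \cite{Va26} showed under suitable hypotheses that $2m$ well-chosen projections suffice, and that this number is optimal.
\end{itemize}

As far as we know, the literature contains no general result for models in which unknown functions are combined non-linearly, with arguments that are themselves unknown.

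\subsection{Superpositions}

Write $\RR[[\xi]]$ for the ring of formal power series in $\xi=(\xi_1,\dots,\xi_d)$. If $P$ has finite moments of all orders, then its \emph{moment series} is
\[
M_P(\xi):=\sum_{r\ge0}\frac{1}{r!}\int_{\RR^d}(\xi\cdot x)^r\,dP(x)\in\RR[[\xi]].
\]
We call $P$ \emph{determinate} if no other probability measure has the same moment series. This is the case, for instance, if $\int e^{c\|x\|}\,dP(x)<\infty$ for some $c>0$.

Let $\FF$ be a subfield of $\RR$. By an \emph{expression} over $\FF$ we mean a formal power series in $\xi$ whose coefficients are polynomials over $\FF$ in some further variables. We say that $\Phi\in\RR[[\xi]]$ has \emph{type $(p,n)$ over $\FF$} if there exist a vector $\theta\in\RR^p$, series $g_1,\dots,g_n\in\RR[[s]]$ in one variable, and expressions $U_1,\dots,U_n,V$ over $\FF$, such that
\begin{equation}\label{E:type}
\begin{aligned}
u_j&=U_j(\xi,\theta,y_1,\dots,y_{j-1}),\qquad y_j=g_j\bigl(u_j-u_j(0)\bigr)\qquad(1\le j\le n),\\
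\Phi&=V(\xi,\theta,y_1,\dots,y_n).
\end{aligned}
\end{equation}
The first line defines $u_j,y_j\in\RR[[\xi]]$ recursively. There is no restriction on the $g_j$, but a function that is evaluated at two different arguments is counted twice.

A probability measure has \emph{type $(p,n)$} if all its moments are finite and its moment series has type $(p,n)$ over $\QQ$. Two measures of the same type need not be described by the same expressions. In the following examples $D:=(d^2+d)/2$, and all the random variables are assumed to have finite moments.

\begin{itemize}
\item A Gaussian measure has type $(d+D,0)$, because $\exp(\mu\cdot\xi+\xi^T\Sigma\xi/2)$ is an expression over $\QQ$. An elliptical measure has moment series $e^{\mu\cdot\xi}g(\xi^T\Sigma\xi)$, so it has type $(d+D,1)$.

\item Let $Z$ be a centred Gaussian vector with covariance $\Sigma$, and let $W\ge0$ be an arbitrary random variable independent of $Z$. The normal mean--variance mixture $\mu+W\beta+\sqrt{W}Z$ has moment series $e^{\mu\cdot\xi}g(\beta\cdot\xi+\xi^T\Sigma\xi/2)$, so its law has type $(2d+D,1)$.

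\item If $S_1,\dots,S_k$ are independent real random variables and $a_1,\dots,a_k,b\in\RR^d$, then $b+\sum_lS_la_l$ has moment series
\begin{equation}\label{E:ica}
e^{b\cdot\xi}\,g_1(a_1\cdot\xi)\cdots g_k(a_k\cdot\xi).
\end{equation}
We can normalize each $a_l$ to have one coordinate equal to $1$, so the law has type $(d+k(d-1),k)$.

\item If $P$ and $Q$ have types $(p,n)$ and $(p',n')$, then the convolution $P*Q$ has type $(p+p',n+n')$. The sum of an independent random number of independent copies of $P$ has moment series $g(M_P-1)$, so it has type $(p,n+1)$.
\end{itemize}

A finite set $S\subset\RR^d$ is \emph{generic over $\FF$} if the $d|S|$ coordinates of its elements are algebraically independent over $\FF$. Here is our main result.

\begin{theorem}\label{T:main}
Let $d\ge2$, let $p,n\ge0$, and set $N:=2p+2n^2+n+1$. Let $S$ be a finite subset of $\RR^d$.
\begin{enumerate}[\normalfont(i)]
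\item Suppose that $|S|\ge N$ and that $S$ is generic over $\QQ$. Let $P,Q$ be measures of type $(p,n)$ such that $P_{\langle x\rangle}=Q_{\langle x\rangle}$ for all $x\in S$. Then $M_P=M_Q$. In particular, if one of the two measures is determinate, then $P=Q$.
\item Suppose that $|S|<N$. Then there exist distinct determinate measures $P,Q$ of type $(p,n)$, with smooth positive densities, such that $P_{\langle x\rangle}=Q_{\langle x\rangle}$ for all $x\in S$.
\end{enumerate}
\end{theorem}

\begin{remarks}
(i) If $\FF$ is countable, then independent random vectors with densities form a generic set over $\FF$ with probability one. Indeed, they only need to avoid the zero sets of countably many non-zero polynomials.

(ii) For an explicit generic set over $\QQ$, take the coordinates to be $e^{\sqrt q}$, where $q$ runs through distinct primes. These numbers are algebraically independent by the Lindemann--Weierstrass theorem.

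(iii) Determinacy cannot be dropped from the last assertion of part~(i); see Example~\ref{Ex:det}.
\end{remarks}

If the lines are drawn at random, then only one of the two measures needs to be of finite type.

\begin{theorem}\label{T:fit}
Let $P$ be any determinate probability measure on $\RR^d$. Let $S$ consist of $p+n(n+1)/2+1$ independent random vectors with densities on $\RR^d$. Then, with probability one, the following holds: if $Q$ is any measure of type $(p,n)$ such that $P_{\langle x\rangle}=Q_{\langle x\rangle}$ for all $x\in S$, then $P=Q$.
\end{theorem}

Thus, if $P$ lies outside a model consisting of measures of type $(p,n)$, then almost surely no member of the model reproduces this finite list of projections.

\subsection{Proof of the upper bounds}

The \emph{lowest form} of a non-zero $\Phi\in\RR[[\xi]]$ is its non-zero homogeneous part of least degree. Theorems~\ref{T:main}(i) and~\ref{T:fit} both follow from the next result.

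\begin{theorem}\label{T:series}
Let $\Phi\ne0$ have type $(p,n)$ over $\FF$, and let $S$ be generic over $\FF$. If the lowest form of $\Phi$ vanishes on $S$, then $|S|\le p+n(n+1)/2$.
\end{theorem}

The difficulty is that the degree of the lowest form is not bounded in terms of $p$ and $n$, so it may involve arbitrarily many coefficients of the $g_j$. The proof below relies on Theorem~\ref{T:linear}, which is established in the next section.

\begin{proof}[Proof of Theorem~\ref{T:series}]
Write $\Phi$ as in \eqref{E:type}. Let $C$ be its lowest form and let $r$ be the degree of $C$. Set $\FF_1:=\FF(\theta)$, let $\FF_2$ be the field generated over $\FF_1$ by the coefficients of $C$, and let $q:=\trdeg(\FF_2/\FF_1)$. Each $x\in S$ satisfies the non-trivial equation $C(x)=0$ over $\FF_2$. Therefore
\[
d|S|\le\trdeg(\FF_2(S)/\FF)\le p+q+(d-1)|S|,
\]
that is, $|S|\le p+q$. It remains to show that $q\le n(n+1)/2$.

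Choose coefficients $c_1,\dots,c_q$ of $C$ that are algebraically independent over $\FF_1$. There exist derivations $\delta_1,\dots,\delta_q$ of the field $\RR$ that vanish on $\FF_1$ and for which $(\delta_ic_j)$ is the identity matrix \cite[Chapter~VIII, \S5]{La02}. We let them act on power series coefficient by coefficient. Then $\delta_i\Phi$ has no terms of degree less than $r$, its part of degree $r$ is $\delta_iC$, and the forms $\delta_1C,\dots,\delta_qC$ are linearly independent over $\RR$.

Now put $v_j:=u_j-u_j(0)$, and let $\delta$ be any one of the $\delta_i$. Since $\delta$ kills $\theta$ and the coefficients of the expressions $U_j,V$, the chain rule gives
\[
\delta y_j=\eta_j(v_j)+g_j'(v_j)\sum_{l<j}\frac{\partial U_j}{\partial y_l}\,\delta y_l,
\qquad
\delta\Phi=\sum_{j=1}^n\frac{\partial V}{\partial y_j}\,\delta y_j,
\]
where $\eta_j:=\delta g_j-\delta(u_j(0))\,g_j'\in\RR[[s]]$. Solving for $\delta y_1,\dots,\delta y_n$ in turn, we obtain
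\[
\delta\Phi=\sum_{j=1}^nF_j\,\eta_j(v_j),
\]
where the series $F_j\in\RR[[\xi]]$ do not depend on $\delta$. So $\delta_1C,\dots,\delta_qC$ all belong to the space $\cT_r$ of Theorem~\ref{T:linear}, and that theorem gives $q\le n(n+1)/2$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{T:main}(i) and~\ref{T:fit}]
Let $\Phi:=M_P-M_Q$. If $P_{\langle x\rangle}=Q_{\langle x\rangle}$, then these projections have the same moments, so every homogeneous part of $\Phi$ vanishes at $x$.

In Theorem~\ref{T:main}(i), the series $\Phi$ has type $(2p,2n)$ over $\QQ$, and $|S|>2p+2n(2n+1)/2$. Theorem~\ref{T:series} shows that $\Phi=0$.

In Theorem~\ref{T:fit}, let $\FF$ be the countable field generated by the moments of $P$. With probability one, $S$ is generic over $\FF$. As $M_P$ is an expression over $\FF$, the series $\Phi$ has type $(p,n)$ over $\FF$. Once more $\Phi=0$, whence $P=Q$.
\end{proof}

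\section{Lowest forms and differential operators}\label{S:lowest}

\subsection{Introduction}

This section is devoted to the following result.

\begin{theorem}\label{T:linear}
Let $F_1,\dots,F_n,v_1,\dots,v_n\in\RR[[\xi]]$, where $v_j(0)=0$ for all $j$, and let
\begin{equation}\label{E:T}
\cT:=\Bigl\{\sum_{j=1}^nF_j\,\eta_j(v_j):\ \eta_1,\dots,\eta_n\in\RR[[s]]\Bigr\}.
\end{equation}
For $r\ge0$, let $\cT_r$ be the space of degree-$r$ parts of those elements of $\cT$ that have no terms of lower degree. Then $\dim\cT_r\le n(n+1)/2$.
\end{theorem}

Each summand on its own contributes at most one dimension to $\cT_r$. The extra dimensions come from cancellation between summands: coefficients of the $\eta_j$ whose effects cancel in low degrees may reappear in degree $r$. The situation resembles that of Bol's bound for the number of abelian relations of a planar web (see \cite{PP15}). Here, however, there is no transversality, and the $F_j$ and $v_j$ may be arbitrarily singular at the origin.

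We begin with a reduction to two variables. Fix $r$ and substitute $\xi_i=tz^{(r+1)^{i-1}}$ for $i=1,\dots,d$. This turns a form of degree $k$ into $t^k$ times a polynomial in $z$, and it is injective on forms of degree $r$. Set
\[
R:=\RR(z)[[t]]\quad\text{and}\quad K:=\RR(z)((t)).
\]
From now on, then, we may suppose that $F_j\in R$ and $v_j\in tR$, that $\cT\subset R$ is given by \eqref{E:T}, and that
\[
\cT_r=\{c\in\RR(z):\ \text{some $\Phi\in\cT$ satisfies $\Phi\equiv ct^r \bmod t^{r+1}$}\}.
\]
We discard the terms with $F_j=0$, and suppose that at least one term remains. If $v_j=0$, then we replace it by $t$, which only enlarges $\cT$. Our goal is to find an ordinary differential equation of order at most $n(n+1)/2$ satisfied by every $c\in\cT_r$.

\subsection{Annihilating operators}

Let $E:=t\,\partial/\partial t$ and $\partial:=\partial/\partial z$. These derivations commute, and neither of them lowers the order in $t$. Let $\cD$ be the ring of differential operators
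\[
L=\sum_{a,b}c_{ab}E^a\partial^b\qquad(c_{ab}\in K),
\]
and let $\cD_k$ be the left $K$-vector space of those of order at most $k$. We call $L$ \emph{integral} if every $c_{ab}$ lies in $R$. The operators not involving $\partial$ form a subring $K\langle E\rangle$, and the integral ones among them form a subring $R\langle E\rangle$. Throughout this section, $O(1)$ stands for a quantity that stays bounded as $k\to\infty$, all other data being fixed.

\begin{lemma}\label{L:ideal}
There exist a left ideal $I$ of $\cD$ and an integer $\nu$, with $1\le\nu\le n$, having the following properties.
\begin{enumerate}[\normalfont(i)]
\item Every operator in $I$ annihilates $\cT$.
\item The codimension $h(k)$ of $I_k:=I\cap\cD_k$ in $\cD_k$ satisfies
\[
\nu k-O(1)\le h(k)\le\nu(k+1)\qquad(k\ge0).
\]
\item $I$ contains an operator of the form $L^*=\partial^e+\sum_{b<e}A_b\partial^b$, where $A_b\in R\langle E\rangle$.
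\end{enumerate}
\end{lemma}

\begin{proof}
Since $v_j\in tR$, the series $Ev_j$ has the same order in $t$ as $v_j$. Hence
\[
\alpha_j:=\frac{\partial v_j}{Ev_j}\quad\text{and}\quad\beta_j:=\frac{\partial F_j-\alpha_jEF_j}{F_j}
\]
both belong to $R$. The integral operator $Y_j:=\partial-\alpha_jE-\beta_j$ annihilates $F_j\eta(v_j)$ for every $\eta\in\RR[[s]]$. So (i) holds for $I:=\bigcap_j\cD Y_j$.

Dividing by $Y_j$, we can write each $L\in\cD$ uniquely as $L=BY_j+\rho_j(L)$, with $B\in\cD$ and $\rho_j(L)\in K\langle E\rangle$. The map $\rho_j$ is left $K\langle E\rangle$-linear, and its kernel is $\cD Y_j$. It does not increase the order, and it takes integral operators to integral operators.

Let $J$ be a minimal set of indices such that $I=\bigcap_{j\in J}\cD Y_j$, and let $\nu:=|J|$. The map $(\rho_j)_{j\in J}$ embeds $\cD_k/I_k$ in a space of dimension $\nu(k+1)$, which gives the upper bound in (ii). By minimality, for each $j\in J$ there is an operator $L_j$ such that $\rho_j(L_j)\ne0$ and $\rho_l(L_j)=0$ for all other $l\in J$. As $K\langle E\rangle$ has no zero divisors, the operators $E^aL_j$ $(a\ge0,\ j\in J)$ are linearly independent modulo $I$. This gives the lower bound.

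Lastly, the ring $R\langle E\rangle$ is left Noetherian, by the Hilbert basis theorem for skew polynomial rings \cite[Theorem~1.2.9]{MR01}. So one of the vectors
\[
\bigl(\rho_1(\partial^e),\dots,\rho_n(\partial^e)\bigr)\in R\langle E\rangle^n\qquad(e=0,1,2,\dots)
\]
is a left $R\langle E\rangle$-linear combination of its predecessors. This proves (iii).
\end{proof}

The operator $L^*$ already yields a differential equation for $\cT_r$, but the proof gives no control over its order. On the other hand, (ii) provides operators of low order, but the equations that they yield might all be trivial. We shall use the existence of $L^*$ to show that they are not.

\subsection{Counting monomials}

The next lemma is an elementary instance of the ideas behind Gotzmann's persistence theorem \cite{Go78}.

\begin{lemma}\label{L:monomials}
Let $\nu\ge1$ and $\kappa:=\nu(\nu+1)/2$. Let $\cM$ consist of all but at most $\nu(\kappa+1)$ of the monomials of degree $\kappa$ in three variables. Then at most $\nu k+O(1)$ monomials of degree $k$ are divisible by no member of $\cM$.
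\end{lemma}

\begin{proof}
The number of monomials of degree $k$ that are not divisible by a given monomial of degree $e\le k+1$ is
\[
e(k+1)-e(e-1)/2.
\]
When $k=\kappa$ and $e=\nu+1$, this equals $\nu(\kappa+1)+1$. Hence $\cM$ is non-empty, and the greatest common divisor $g$ of its members has degree at most $\nu$. So at most $\nu(k+1)$ monomials of degree $k$ are not multiples of $g$.

For each of the three variables, $\cM$ has a member $gw$ such that $w$ does not involve that variable. It follows that a monomial $gw'$ is divisible by a member of $\cM$ as soon as two of the three exponents of $w'$ are at least $\kappa$. In each degree, this leaves at most $3\kappa^2$ multiples of $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:linear}]
Let $I,\nu,L^*$ be as in Lemma~\ref{L:ideal}, and set $\kappa:=\nu(\nu+1)/2$. For an integral operator $L=\sum c_{ab}E^a\partial^b$, define its \emph{reduction} by
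\[
\overline L:=\sum_{a,b}(c_{ab}|_{t=0})\,T^a\partial^b,
\]
where $T$ is an indeterminate commuting with $\partial$ and with $\RR(z)$. Since $E(R)\subset tR$, reduction is a ring homomorphism. Let $\overline L(r)$ be the ordinary differential operator obtained by setting $T=r$. If $\Phi\equiv ct^r\bmod t^{r+1}$, then $L\Phi\equiv(\overline L(r)c)\,t^r\bmod t^{r+1}$. Thus $\overline L(r)$ annihilates $\cT_r$ for every integral $L\in I$. The kernel in $\RR(z)$ of a non-zero operator of order at most $\kappa$ has real dimension at most $\kappa$, and $\kappa\le n(n+1)/2$. So it is enough to find an integral $L\in I_\kappa$ with $\overline L(r)\ne0$.

Let $\overline I_k$ be the $\RR(z)$-vector space of reductions of the integral elements of $I_k$. As $R$ is a discrete valuation ring, these elements form a direct summand, of rank $\dim_KI_k$, of the free $R$-module of integral operators in $\cD_k$. Consequently $\overline I_k$ has codimension exactly $h(k)$ in the span of the monomials $T^a\partial^b$ with $a+b\le k$.

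Order the monomials $T^a\partial^b$ lexicographically. The number of distinct leading monomials in a finite-dimensional space is equal to its dimension. Also, left multiplication by $T^a\partial^b$ adds $(a,b)$ to the exponents of the leading monomial. We identify the monomials with $a+b\le k$ with the monomials of degree exactly $k$ in three commuting variables. Since $h(\kappa)\le\nu(\kappa+1)$, Lemma~\ref{L:monomials} applies to the set of leading monomials of $\overline I_\kappa$. It shows that, for $k\ge\kappa$, the space
\[
W_k:=\operatorname{span}\bigl\{T^a\partial^b\,\overline L:\ a+b\le k-\kappa,\ \overline L\in\overline I_\kappa\bigr\}\subset\overline I_k
\]
has codimension at most $\nu k+O(1)$ in the span of the monomials with $a+b\le k$.

Suppose, if possible, that $\overline L(r)=0$ for all $\overline L\in\overline I_\kappa$. Then every element of $W_k$ vanishes at $T=r$. But $\overline I_k$ also contains the operators $\partial^b\,\overline{L^*}$ for $0\le b\le k-O(1)$. These are linearly independent modulo $W_k$, because at $T=r$ they become monic operators of distinct orders. Therefore
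\[
h(k)\le\nu k-k+O(1),
\]
which contradicts the lower bound in Lemma~\ref{L:ideal}(ii).
\end{proof}

\section{Sharpness}\label{S:sharp}

\subsection{An interpolation identity}

We now show that the bound in Theorem~\ref{T:linear} is attained, and by elements of $\cT$ that are themselves homogeneous. The idea is that a polynomial of degree less than $\nu$ in two variables has $\nu(\nu+1)/2$ coefficients, and yet it can be recovered by interpolation from just $\nu$ functions of one variable, namely its restrictions to $\nu$ parallel lines.

\begin{lemma}\label{L:interp}
Let $\nu\ge1$. For arbitrarily large $r$, there exist $F_j,v_j\in\QQ[[\xi_1,\xi_2]]$ with $v_j(0)=0$ $(1\le j\le\nu)$, and a space $W$ of real forms of degree $r$ in $\xi_1,\xi_2$, such that $\dim W=\nu(\nu+1)/2$ and every $H\in W$ can be written as
\[
H=\sum_{j=1}^\nu F_j\,g_j(v_j)\qquad(g_j\in\RR[s]).
\]
Moreover, each term $F_jg_j(v_j)$ is a polynomial that vanishes at the origin.
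\end{lemma}

\begin{proof}
Let $\lambda_1,\dots,\lambda_\nu$ be the Lagrange interpolation polynomials for the nodes $1,\dots,\nu$. Let $f$ be a real polynomial in two variables, of total degree less than $\nu$. Interpolating the polynomial $s\mapsto f(s,Y+(s-X)/\varepsilon)$ at these nodes, and evaluating at $s=X$, we obtain the identity
\begin{equation}\label{E:lagrange}
f(X,Y)=\sum_{j=1}^\nu\lambda_j(X)\,f\Bigl(j,\ Y+\frac{j-X}{\varepsilon}\Bigr).
\end{equation}
We apply it with
\[
X:=\xi_2/\xi_1,\qquad Y:=X^\nu,\qquad\varepsilon:=\xi_1^\nu\prod_{j=1}^\nu(j\xi_1-\xi_2).
\]
Put $\varepsilon_j:=\varepsilon/(j-X)$. Both $\varepsilon_j$ and $\varepsilon_jY$ are polynomials over $\QQ$ that vanish at the origin. Hence $v_j:=\varepsilon_j/(1+\varepsilon_jY)$ belongs to $\QQ[[\xi_1,\xi_2]]$ and $v_j(0)=0$. Also $1/v_j=Y+(j-X)/\varepsilon$.

The rational functions $X$ and $1/v_j$ lie in $\QQ[\xi_1,\xi_2,1/\varepsilon]$. So, for every large enough integer $c$, all the functions $\varepsilon^c\lambda_j(X)v_j^{-i}$ with $0\le i<\nu$ are polynomials over $\QQ$ that vanish at the origin. Set
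\[
F_j:=\varepsilon^c\lambda_j(X)\,v_j^{1-\nu}\quad\text{and}\quad g_j(s):=s^{\nu-1}f(j,1/s).
\]
Then \eqref{E:lagrange} becomes
\[
\varepsilon^cf(X,X^\nu)=\sum_{j=1}^\nu F_j\,g_j(v_j),
\]
and each term on the right is a polynomial vanishing at the origin. The left-hand side is homogeneous of degree $r:=2\nu c$. Finally, the map $f\mapsto f(X,X^\nu)$ is injective, because $f$ has degree less than $\nu$ in its first variable. So we may take for $W$ the space of all the forms $\varepsilon^cf(X,X^\nu)$.
\end{proof}

\subsection{Construction of the measures}

\begin{proof}[Proof of Theorem~\ref{T:main}(ii)]
Apply Lemma~\ref{L:interp} with $\nu=2n$ and $r\ge N$. (If $n=0$, take $r=N$ and $W=\{0\}$.) Then $\dim W=N-(2p+1)$. Choose monomials $H_0,\dots,H_{2p}$ of degree $r$ in $\xi_1,\xi_2$ that are linearly independent modulo $W$. Together with $W$, they span a space of dimension $N>|S|$, so this space contains a non-zero form
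\[
H=\sum_{i=0}^{2p}\theta_iH_i+\sum_{j=1}^{2n}F_j\,g_j(v_j)
\]
that vanishes on $S$. Define
\[
A:=\sum_{i=0}^{p}\theta_iH_i+\sum_{j=1}^{n}F_j\,g_j(v_j)\quad\text{and}\quad B:=A-H.
\]
These are polynomials that vanish at the origin.

Let $\gamma_1,\gamma_2$ be the centred Gaussian densities on $\RR^d$ whose covariance matrices are the identity and twice the identity, respectively. For small $\tau>0$, the functions
\[
\gamma_2+\tau A(-\nabla)\gamma_1\quad\text{and}\quad\gamma_2+\tau B(-\nabla)\gamma_1
\]
are positive and have integral $1$. Choose such a $\tau$ with $\tau\theta_0\in\QQ$, and let $P,Q$ be the measures with these densities. They have Gaussian tails, so they are determinate, and their moment generating functions are
\[
M_P(\xi)=e^{\|\xi\|^2}+\tau A(\xi)e^{\|\xi\|^2/2},\qquad
M_Q(\xi)=e^{\|\xi\|^2}+\tau B(\xi)e^{\|\xi\|^2/2}.
\]
Each has type $(p,n)$ over $\QQ$, the parameters being $\tau\theta_1,\dots,\tau\theta_p$ for $P$ and $\tau\theta_{p+1},\dots,\tau\theta_{2p}$ for $Q$. The difference $M_P-M_Q=\tau He^{\|\xi\|^2/2}$ is not identically zero, but it vanishes on $\langle x\rangle$ for every $x\in S$. Hence $P\ne Q$, while $P_{\langle x\rangle}=Q_{\langle x\rangle}$ for all $x\in S$.
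\end{proof}

\section{Mixtures}\label{S:mixtures}

\subsection{Introduction}

An \emph{independent component law with $k$ sources} is the law of a vector
\[
b+S_1a_1+\dots+S_ka_k,
\]
where $a_1,\dots,a_k,b\in\RR^d$, and where $S_1,\dots,S_k$ are independent real random variables with finite moments of all orders. We allow $k>d$, and the sources may be discrete or Gaussian. Every Gaussian measure on $\RR^d$ is such a law, with $d$ sources. Mixtures of these laws are used as a flexible alternative to Gaussian mixtures in unsupervised classification \cite{LLS00}.

These mixtures are not identifiable. For instance, an average of two product measures that differ in only one factor is again a product measure. The projections are therefore linearly dependent too, and \cite[Theorem~2.1]{FMR24} does not apply.

\subsection{A Cram\'er--Wold theorem without identifiability}

\begin{theorem}\label{T:mixture}
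Let $d\ge2$, and let $S\subset\RR^d$ be generic over $\QQ$, with
\[
|S|\ge2m^2n^2+mn+2m(p+1)-1.
\]
Suppose that $P$ and $Q$ are both mixtures of $m$ measures of type $(p,n)$, and that $P$ is determinate. Then $P=Q$, provided that $P_{\langle x\rangle}=Q_{\langle x\rangle}$ for every $x\in S$.
\end{theorem}

\begin{proof}
A mixture has $m-1$ free weights, so $P$ and $Q$ have type $(mp+m-1,mn)$. Now apply Theorem~\ref{T:main}(i).
\end{proof}

This covers mixtures drawn from any of the examples in Section~\ref{S:main}, including mixtures whose components are of different kinds. We single out one case.

\begin{theorem}\label{T:ica}
Let $d,k\ge2$, and let $S\subset\RR^d$ be generic over $\QQ$, with
\[
|S|\ge2m^2k^2+2m(k+1)d.
\]
Then $\{\langle x\rangle:x\in S\}$ is a Cram\'er--Wold system for the determinate mixtures of $m$ independent component laws with $k$ sources.
\end{theorem}

\begin{proof}
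Take $p=d+k(d-1)$ and $n=k$ in Theorem~\ref{T:mixture}. The bound there becomes $2m^2k^2+2m(k+1)d-m(k-2)-1$.
\end{proof}

When $k=d$ and $m$ is fixed, the number of lines is of order $d^2$. This is the order already required for a single Gaussian measure \cite[Corollary~2]{FMR23}.

\subsection{Arbitrary lines}

For independent component laws we can dispense with genericity, at the cost of a much larger number of lines. Part~(i) below is an analogue for these mixtures of the theorem of R\'enyi and Heppes.

\begin{theorem}\label{T:any}
For all $m,k\ge1$ there exists an integer $N(m,k)$ such that each of the following is a Cram\'er--Wold system for the determinate mixtures of $m$ independent component laws with $k$ sources:
\begin{enumerate}[\normalfont(i)]
\item in $\RR^2$, any $N(m,k)$ distinct lines through the origin;
\item in $\RR^d$, the lines spanned by the vectors in $\{1\}\times Z^{d-1}$, where $Z$ is any set of $N(m,k)$ real numbers.
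\end{enumerate}
\end{theorem}

The proof uses P\'olya's method of bounding zeros by means of Wronskians \cite{Po22}, which was applied to sums of products of polynomials by Koiran, Portier and Tavenas \cite{KPT15}. The additional observation here is that a suitable Wronskian eliminates one linear form, whatever the functions applied to it.

\begin{lemma}\label{L:wronskian}
For all $a,n\ge1$ there exists an integer $B(a,n)$ with the following property. Let $\ell_1,\dots,\ell_a$ be non-zero linear forms on $\RR^2$, let $g_{jl}\in\RR[[s]]$, and suppose that
\[
\Phi:=\sum_{j=1}^n\prod_{l=1}^ag_{jl}(\ell_l)\ne0.
\]
Then the lowest form of $\Phi$ vanishes on at most $B(a,n)$ lines through the origin.
\end{lemma}

\begin{proof}
We use induction on $a$, starting from $B(1,n)=1$. Let $a\ge2$, and choose coordinates so that $\ell_a=\xi_1$. Then $\Phi=\sum_jg_{ja}(\xi_1)G_j$, where $G_j:=\prod_{l<a}g_{jl}(\ell_l)$. Substitute $\xi=(t,tz)$, and work in the field $K=\RR(z)((t))$ with the derivation $\partial=\partial/\partial z$, whose field of constants is $\RR((t))$. After relabelling, $G_1,\dots,G_q$ is a basis of the $\RR((t))$-span of the $G_j$. This span contains $\Phi$.

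For $1\le i\le q$, the Wronskian $W_i:=W(G_1,\dots,G_i)$ with respect to $\partial$ is non-zero. Up to a power of $t$, it equals the Wronskian with respect to $\partial/\partial\xi_2$, which is a sum of at most $n':=n!\,a^{n^2}$ products of series in $\ell_1,\dots,\ell_{a-1}$. By induction, the coefficient $w_i(z)$ of the lowest power of $t$ in $W_i$ has at most $B(a-1,n')$ real zeros.

Set $W_0=W_{-1}=1$ and $H_i:=W_{i-1}^2/(W_iW_{i-2})$. Jacobi's identity
\[
\partial\Bigl(\frac{W(G_1,\dots,G_{i-1},\Phi)}{W_i}\Bigr)=\frac{W_{i-1}\,W(G_1,\dots,G_i,\Phi)}{W_i^2}
\]
shows, by induction on $i$, that its right-hand side is the result of applying the operator $\partial H_i\cdots\partial H_1$ to $\Phi$. In particular $\partial H_q\cdots\partial H_1\Phi=0$. Let $c(z)$ and $h_i(z)$ be the coefficients of the lowest powers of $t$ in $\Phi$ and $H_i$. Then
\begin{equation}\label{E:polya}
\partial h_q\cdots\partial h_1c=0.
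\end{equation}

Consider an open interval on which none of $w_1,\dots,w_q$ vanishes, so that the $h_i$ have neither zeros nor poles there. Put $c_0:=c$ and $c_i:=\partial(h_ic_{i-1})$. If $c$ had $q$ zeros in the interval, then by Rolle's theorem each of $c_0,\dots,c_{q-1}$ would have a zero there. Since $c_q=0$ by \eqref{E:polya}, it would follow in turn that $c_{q-1},\dots,c_0$ vanish identically, which is false. So $c$ has at most $n-1$ zeros in each such interval.

The $w_i$ have at most $\zeta:=nB(a-1,n')$ real zeros altogether, so $c$ has at most $\zeta+(\zeta+1)(n-1)$. Allowing for the line $\xi_1=0$, we may take $B(a,n):=n(\zeta+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:any}]
Set $N(m,k):=B(2m(k+1),2m)+1$. Let $P,Q$ be two of the mixtures, and let $\Phi:=M_P-M_Q$. By \eqref{E:ica}, the restriction of $\Phi$ to a plane through the origin is a sum of $2m$ products of series in $2m(k+1)$ linear forms. (A constant factor can be regarded as a series in any non-zero form.) By Lemma~\ref{L:wronskian}, if $\Phi$ vanishes on $N(m,k)$ lines in the plane, then it vanishes on the whole plane. This proves (i).

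For (ii), fix $z_3,\dots,z_d\in Z$. The lines spanned by $(1,z_2,z_3,\dots,z_d)$ for $z_2\in Z$ are distinct and coplanar. So, if $\Phi$ vanishes on them, then it vanishes on the corresponding line for every $z_2\in\RR$. Treating $z_3,\dots,z_d$ in the same way, one after another, we find that $\Phi$ vanishes on every line outside the hyperplane $\xi_1=0$. Hence $\Phi=0$.
\end{proof}

\subsection{Two examples}

The first example shows that the number of lines in Theorem~\ref{T:ica} has to grow at least linearly in both $m$ and $k$, however the lines are chosen.

\begin{example}\label{Ex:linear}
Let $d\ge2$, and let $S$ be a set of $N$ non-zero vectors in $\RR^d$. Then each of the following families contains distinct determinate measures $P,Q$ such that $P_{\langle x\rangle}=Q_{\langle x\rangle}$ for all $x\in S$:
\begin{enumerate}[\normalfont(i)]
\item the mixtures of $N+1$ independent component laws with $d$ sources;
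\item the independent component laws with $N+1$ sources.
\end{enumerate}
\end{example}

\begin{proof}
After changing the signs of some elements of $S$, we can choose pairwise non-parallel vectors $a_0,\dots,a_N$ such that $a_l\cdot x>0$ for all $l$ and all $x\in S$. The finitely supported signed measures on $(0,\infty)$ form an integral domain under multiplicative convolution. Write $[s]$ for the unit mass at $s$. In this domain, the $N$ linear equations
\[
\sum_{l=0}^Nw_l\,[a_l\cdot x]=0\qquad(x\in S)
\]
have a non-zero solution $(w_0,\dots,w_N)$. Let $\sigma$ be the sum of the images of the $w_l$ under the maps $s\mapsto sa_l$. Then $\sigma\ne0$, and the equations say that $\sigma$ projects to zero on each line $\langle x\rangle$ with $x\in S$. After rescaling, its positive and negative parts $\sigma^\pm$ are distinct probability measures with the same projections onto these lines.

For (i), convolve $\sigma^\pm$ with the standard Gaussian measure. The part of $\sigma^\pm$ carried by $\langle a_l\rangle$ gives a component whose coordinates are independent in any orthonormal basis containing $a_l/\|a_l\|$. For (ii), take the compound Poisson laws with L\'evy measures $\sigma^\pm$. The jumps along the different lines $\langle a_l\rangle$ provide $N+1$ independent sources. In both cases the two measures are distinct, and their moment generating functions are finite everywhere.
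\end{proof}

The second example shows that some hypothesis such as determinacy is needed, even when $m=1$ and the vectors $a_l$ are known.

\begin{example}\label{Ex:det}
Let $d\ge2$, and let $S$ be a finite set of non-zero vectors in $\RR^d$. Then there exist distinct independent component laws $P,Q$ with $d$ sources such that $P_{\langle x\rangle}=Q_{\langle x\rangle}$ for all $x\in S$.
\end{example}

\begin{proof}
Choose a basis $a_1,\dots,a_d$ such that $a_2\cdot x\ne0$ for all $x\in S$. Then there is a constant $C>0$ such that $|a_1\cdot\xi|\le C|a_2\cdot\xi|$ on all the lines $\langle x\rangle$. Let $f$ be a probability density on $\RR$ whose characteristic function $\psi$ is smooth and supported in $[-1,1]$. All its moments are finite. If $\omega>C+1$, then $\tilde f(y):=f(y)(1+\cos\omega y)$ is another probability density with finite moments, and its characteristic function agrees with $\psi$ on $[-C,C]$.

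Let $P$ be the law of $\sum_lS_la_l$, where every source has density $f$. Let $Q$ be the law obtained by giving $S_1$ the density $\tilde f$ instead. Then $P\ne Q$. At a point $\xi$ of one of the lines, either $|a_2\cdot\xi|>1$ or $|a_1\cdot\xi|\le C$. In the first case the characteristic functions of $P$ and $Q$ both vanish at $\xi$, and in the second case they agree there factor by factor.
\end{proof}

\section{Concluding remarks}\label{S:conclusion}

In \cite{FMR25}, finite Cram\'er--Wold systems are used to estimate and to compare Gaussian mixtures and $t$-mixtures. Theorems~\ref{T:main} and~\ref{T:fit} supply the uniqueness statement that such methods would need for semiparametric models. They concern the distribution itself and not its decomposition into components, which is why identifiability plays no role. They say nothing about stability. Nor do they cover laws with infinite moments, so the theorem on $t$-mixtures in \cite{FMR24} is not a special case.

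The number in Theorem~\ref{T:main} is exact for the class of all determinate measures of type $(p,n)$, but a particular model may need fewer lines. For mixtures of $m$ independent component laws with $d$ sources, in a fixed dimension $d$, Theorem~\ref{T:ica} and Example~\ref{Ex:linear} place the optimal number between constant multiples of $m$ and $m^2$. We do not know its true order. Also, our proof of Theorem~\ref{T:any} gives only a tower-type bound for $N(m,k)$, and it would be interesting to know whether a polynomial bound holds.

\end{document}
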